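\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmn}{\mathbb{R}^{n \times m}}
\newcommand{\Rord}{\mathbb{R}^{q}_{\downarrow}}
\newcommand{\rk}{\textnormal{rank}}
\newcommand{\svd}{\textnormal{svd}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\trace}{\textnormal{trace}}
\newcommand{\prox}{\textnormal{prox}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\nF}[1]{\|#1\|_{\ell_2}}
\newcommand{\nG}[1]{\|#1\|_{g}}
\newcommand{\nR}[1]{\|#1\|_{g,r\ast}}
\newcommand{\nD}[1]{\|#1\|_{g^D,r}}

\title{\LARGE Proximal Mappings for Rank Constrained Problems:\\ A Short Proof of the Coincidence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

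\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem by Grussler and Giselsson, which determines when the proximal mapping of a rank constrained function equals that of its convex envelope. The proof rests on one chain of inequalities whose two ends are equal. It needs no conjugate functions, Moreau decomposition or subdifferentials, and repeated singular values require no separate treatment. The same chain gives a ball on which the two mappings agree, with the best possible constant in its radius, and thereby the local convergence of non-convex splitting methods.
\end{abstract}

\section{INTRODUCTION}
Splitting algorithms such as the Douglas-Rachford and forward-backward methods treat a problem
\begin{equation}
\label{eq:problem}
\underset{M}{\textnormal{minimize}} \quad f_1(M) + f_2(M)
\end{equation}
by accessing $f_1$ only through its proximal mapping (see~\cite{BC}). Hence they cannot distinguish two functions whose proximal mappings agree along the iterates. Grussler and Giselsson~\cite{GG17} exploit this for convex $f_2$ and
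\begin{equation}
\label{eq:f1}
f_1(M) := k(\nG{M}) + \chi_{\rk(\cdot) \leq r}(M),
\end{equation}
where $k$ is convex and increasing, $\nG{\cdot}$ is a unitarily invariant norm, and the last term is $0$ if $\rk(M) \leq r$ and $\infty$ otherwise. Their main result, \cite[Theorem~1]{GG17}, computes proximal points of $f_1$ from truncated singular value decompositions (SVDs), and characterizes the matrices at which $f_1$ and its convex envelope have the same proximal mapping. This paper gives a simpler proof of that theorem in its full generality.

The proof in~\cite{GG17} draws on four general results:
\begin{itemize}
\item the formula for the conjugate of $f_1$ and its envelope \cite[Theorem~1]{GG16},
\item the extended Moreau decomposition, to pass to a dual proximal problem,
\item Lewis' description of subgradients of unitarily invariant functions \cite[Corollary~2.5]{Lewis95}, to obtain simultaneous SVDs,
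\item Ky Fan's dominance theorem \cite[Theorem~7.4.8.4]{HJ}.
\end{itemize}
We know of no other proof of the whole theorem. The later description of the convex proximal mapping in~\cite{GG18} also passes through the conjugate and the Moreau decomposition.

None of these four results is used here. We only observe that a convex proximal point is a projection onto a norm ball. This closes a chain of three inequalities, and the theorem is read off from the resulting equalities. The single matrix inequality involved is von Neumann's trace inequality. We do not need the characterization of its equality case, and we include its short proof.

The individual steps have predecessors. Normal vectors to unitarily invariant sets are known to give equality in the trace inequality \cite[Corollary~4.2]{JG}, and this equality is known to make singular values additive (see \cite[Proposition~2.6]{Gowda}, which builds on~\cite{Lewis96}). Raising the trailing singular values to the $r$-th one underlies the formula for low-rank inducing norms in \cite[Lemma~3]{GG16}. Aligning the singular vectors of a candidate with those of the data is the usual treatment of rank constrained proximal problems (see e.g. \cite[Lemma~6]{Garber}). Our contribution is to combine these steps so that the dual proximal problem is never formed.

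\section{Background}
Let $q := \min\{m,n\}$ and $r \in \{1,\dots,q\}$. We equip $\Rmn$ with $\ip{X}{Y} := \trace(X^TY)$ and write $\nF{\cdot}$ for the Euclidean norm of matrices and of vectors. The set of non-negative, non-increasing vectors in $\R^q$ is $\Rord$. The singular values of $X \in \Rmn$ form the vector $\sigma(X) \in \Rord$, which satisfies $\nF{\sigma(X)} = \nF{X}$. We put $\sigma_{q+1}(X) := 0$ and
\[
\svd_r(Z) := \left\{ \sum_{i=1}^r \sigma_i(Z) u_i v_i^T : \ Z = \sum_{i=1}^q \sigma_i(Z) u_i v_i^T \textnormal{ is an SVD} \right\}.
\]
Von Neumann's trace inequality~\cite{vN} is used in the form
\begin{equation}
\label{eq:vN}
\max_{X :\, \sigma(X) = x} \ip{X}{Y} = \ip{x}{\sigma(Y)} \qquad \textnormal{for all } x \in \Rord,\ Y \in \Rmn.
\end{equation}

\subsection{Norms}
A unitarily invariant norm is written as $\nG{\cdot} = g(\sigma(\cdot))$. Here $g$ is a \emph{symmetric gauge function}, i.e. a norm on $\R^q$ that is invariant under permutations and sign changes of the entries. The dual norm of $\nG{\cdot}$ is written as $\|\cdot\|_{g^D} = g^D(\sigma(\cdot))$. With $x^{[r]} := (x_1,\dots,x_r,0,\dots,0)$, let
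\[
\nD{Y} := g^D\big(\sigma(Y)^{[r]}\big), \qquad \nR{X} := \max_{\nD{Y} \leq 1} \ip{X}{Y}.
\]
The latter is the \emph{low-rank inducing norm} of~\cite{GG16}. Every norm on $\Rmn$ is the dual of its dual, so $\|\cdot\|_{g,q\ast} = \nG{\cdot}$. The next lemma is part of \cite[Lemma~3]{GG16}.

\begin{lem}
\label{lem:norm}
The function $\nD{\cdot}$ is a norm, and $\nR{X} = \nG{X}$ whenever $\rk(X) \leq r$.
\end{lem}

To keep the paper self-contained, both \eqref{eq:vN} and Lemma~\ref{lem:norm} are proven in Appendix~\ref{proof:background}.

\subsection{Functions}
Throughout, $\gamma > 0$ and $k: \R_{\geq 0} \to \R \cup \{\infty\}$ is proper, closed, convex and increasing, where the last term means that $k(s) \leq k(t)$ for $s \leq t$. In particular, $k(0) < \infty$. Besides $f_1$ in \eqref{eq:f1}, we consider
\[
h_r := k(\nR{\cdot}) \qquad \textnormal{and its special case} \qquad h_q = k(\nG{\cdot}).
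\]
By~\cite{GG16}, $h_r$ is the convex envelope of $f_1$, but we will not use this. The \emph{proximal mapping} of a function $f$ is
\[
\prox_{f}(Z) := \argmin_{X \in \Rmn} \left[ f(X) + \tfrac{1}{2}\nF{X-Z}^2 \right].
\]
Since $h_r$ is proper, closed and convex, $\prox_{\gamma h_r}(Z)$ consists of exactly one matrix, with which we identify it. Finally, recall that if $M$ is the point of a convex set that is nearest to $Z$, then $M$ maximizes $\ip{\cdot}{Z-M}$ over this set (see~\cite{BC} for both facts).

\section{Theoretical Results}
We now state the theorem and the lemma on which our proof is built. All proofs are collected in the appendix.

\begin{thm}[{\cite[Theorem~1]{GG17}}]
\label{thm:prox}
Let $Z \in \Rmn$. Every $P \in \svd_r(Z)$ satisfies
\begin{equation}
\label{eq:trunc}
\prox_{\gamma k(\nG{\cdot})}(P) = \prox_{\gamma k(\nR{\cdot})}(P) \in \prox_{\gamma f_1}(Z).
\end{equation}
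For $M^c := \prox_{\gamma k(\nR{\cdot})}(Z)$, these four statements are equivalent:
\begin{enumerate}[i.]
\item $\prox_{\gamma f_1}(Z) = \{M^c\}$,
\item $\rk(M^c) \leq r$,
\item $\sigma_{j}(Z-M^c) = \sigma_{j}(Z)$ for $r < j \leq q$,
\item $\sigma_r(Z-M^c) \geq \sigma_{r+1}(Z)$.
\end{enumerate}
\end{thm}

The proof needs two identities for the singular values of a convex proximal point and its residual.

\begin{lem}
\label{lem:key}
Let $Z \in \Rmn$, $M := \prox_{\gamma h_r}(Z)$ and $Y := Z - M$. Then
\begin{gather}
\sigma(Z) = \sigma(M) + \sigma(Y), \label{eq:add}\\
\sigma_{r+1}(M) \, \big(\sigma_r(Y) - \sigma_{r+1}(Y)\big) = 0. \label{eq:comp}
\end{gather}
\end{lem}

Both identities come from the chain
\begin{equation}
\label{eq:chain}
\ip{M}{Y} \leq \ip{x}{y} \leq \ip{x}{\tilde y} \leq \nR{M}\nD{Y} = \ip{M}{Y},
\end{equation}
where $x := \sigma(M)$, $y := \sigma(Y)$ and $\tilde y := (y_1,\dots,y_r,y_r,\dots,y_r) \in \Rord$. Equality in the first step yields \eqref{eq:add}, and equality in the second yields \eqref{eq:comp}.

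By \eqref{eq:add}, the convex proximal mapping never increases the rank. By \eqref{eq:comp}, a gap after the $r$-th singular value of the residual forces $\rk(M) \leq r$. Bounds of this second kind are derived from subdifferential formulas in \cite[Lemma~2]{GG17} and, for vectors, from exposed faces in \cite[Theorem~3.3]{CDDP}.

Note that no gap in the singular values of $Z$ is involved. The last step of the proof in~\cite{GG17} obtains item~i by inferring $\sigma_r(Z) \neq \sigma_{r+1}(Z)$ from item~ii. This inference can fail, for instance at $Z = 0$, and our proof does without it.

\section{Convergence Analysis}
Next we derive the local convergence result for which Theorem~\ref{thm:prox} was designed, following the strategy of \cite[Section~4]{GG17}. Let $f_2$ be proper, closed and convex. Both methods choose $X_t \in \prox_{\gamma f}(Z_t)$, where $f = h_r$ in the \emph{convex} algorithm and $f = f_1$ in the \emph{non-convex} one.

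\subsection*{Douglas-Rachford Splitting}
For a fixed $0 < \rho < 2$, the update is
\[
Z_{t+1} = Z_t + \rho \big( \prox_{\gamma f_2}(2X_t - Z_t) - X_t \big).
\]

\subsection*{Forward-Backward Splitting}
If $f_2$ has an $L$-Lipschitz gradient and $\gamma < 2/L$, the update is
\[
Z_{t+1} = X_t - \gamma \nabla f_2(X_t).
\]

\subsection*{Local Convergence}
The following standard facts (see~\cite{BC}) are needed only for the next proposition. The maps $\prox_{\gamma h_r}$ and $\mathrm{Id} - \prox_{\gamma h_r}$ are nonexpansive. If one of the two convex algorithms has a fixed point $Z^\star$, then $\nF{Z_t - Z^\star}$ is non-increasing along its iterates, $Z_t$ converges to a fixed point $\bar Z$, and $\prox_{\gamma h_r}(\bar Z)$ minimizes $h_r + f_2$.

\begin{prop}
\label{prop:local}
Let $Z^\star \in \Rmn$ and $M^\star := \prox_{\gamma h_r}(Z^\star)$ be such that
\[
\varepsilon := \sigma_r(Z^\star - M^\star) - \sigma_{r+1}(Z^\star) > 0.
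\]
Then $\prox_{\gamma f_1}$ and $\prox_{\gamma h_r}$ coincide on $\mathcal{B} := \{Z : \nF{Z - Z^\star} < \varepsilon/\sqrt{2}\}$. If in addition $Z^\star$ is a fixed point of the convex algorithm and $Z_0 \in \mathcal{B}$, then the non-convex algorithm has the same iterates as the convex one, and $X_t$ converges to a global solution of \eqref{eq:problem}.
\end{prop}

\section{Example}
In \cite[Section~4]{GG17}, the two proximal mappings are said to coincide on the larger ball of radius $\varepsilon$. We show that the factor $1/\sqrt{2}$ cannot be improved.

Let $m = n = 2$, $r = 1$, $\gamma = 1$ and $g = \ell_2$, so that $\nR{\cdot} = \sigma_1(\cdot) + \sigma_2(\cdot)$ is the nuclear norm. Let $k$ be $0$ on $[0,1]$ and $\infty$ elsewhere. Then $\prox_{\gamma h_r}$ is the projection onto the nuclear norm unit ball. For $Z^\star := \diag(3,0)$ we get $M^\star = \diag(1,0)$ and $\varepsilon = 2$. Moreover, $Z^\star$ is a fixed point of both convex algorithms if $f_2 := -\ip{\diag(2,0)}{\cdot}$. For $0 < s < 1$, the matrix
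\[
Z := \diag(2-s,\,1+s) \qquad \textnormal{has} \qquad M^c = \diag(1-s,\,s),
\]
because $Z - M^c = I$ and $M^c$ maximizes the trace over the unit ball. Since $\rk(M^c) = 2$, the two proximal mappings differ at $Z$, while
\[
\nF{Z - Z^\star} = (1+s)\,\varepsilon/\sqrt{2}
\]
is arbitrarily close to $\varepsilon/\sqrt{2}$. The example concerns only the coincidence of the mappings. The region of attraction of the non-convex algorithm may be larger.

\section{Conclusion}
The coincidence theorem of Grussler and Giselsson follows from the optimality condition of a projection together with the trace inequality. The chain \eqref{eq:chain} takes the place of conjugation, the Moreau decomposition and simultaneous diagonalization. It also gives local convergence under the gap condition of~\cite{GG17}, with the sharp constant in the radius of coincidence.

\appendix
\section{Appendix}

\subsection{Proof to Theorem~\ref{thm:prox}}
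\begin{proof}
By Lemma~\ref{lem:norm}, the functions $f_1$, $h_r$ and $h_q$ agree on the matrices of rank at most $r$, and $f_1 = \infty$ elsewhere. A unique minimizer that lies in a subset is also the unique minimizer over that subset. Thus, for $h \in \{h_r,h_q\}$ and all $W \in \Rmn$,
\begin{equation}
\label{eq:subset}
\rk(\prox_{\gamma h}(W)) \leq r \quad \Longleftrightarrow \quad \prox_{\gamma f_1}(W) = \{\prox_{\gamma h}(W)\}.
\end{equation}
This gives i $\Leftrightarrow$ ii, and \eqref{eq:add} gives ii $\Leftrightarrow$ iii. With $Y := Z - M^c$, \eqref{eq:add} turns item~iv into
\[
\sigma_r(Y) - \sigma_{r+1}(Y) \geq \sigma_{r+1}(M^c).
\]
Both sides are non-negative, and their product is zero by \eqref{eq:comp}. So the inequality holds exactly when $\sigma_{r+1}(M^c) = 0$, which is ii $\Leftrightarrow$ iv.

It remains to show \eqref{eq:trunc}. Apply \eqref{eq:add} at $P$, once for $h_r$ and once for $h_q$. Since $\sigma_{r+1}(P) = 0$, both convex proximal points have rank at most $r$. By \eqref{eq:subset}, both are equal to the only element $M$ of $\prox_{\gamma f_1}(P)$. Now note that $\prox_{\gamma f_1}(W)$ is the set of minimizers of
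\[
F_W(X) := \gamma f_1(X) + \tfrac{1}{2}\nF{X}^2 - \ip{X}{W},
\]
whose first two terms depend only on $\sigma(X)$. Let $u_i,v_i$ be the singular vectors of $Z$ that define $P$. For $\rk(X) \leq r$, put $\hat X := \sum_{i=1}^r \sigma_i(X) u_i v_i^T$. Then \eqref{eq:vN} gives
\[
F_Z(\hat X) = F_P(\hat X) \leq \min\{F_Z(X),\, F_P(X)\}.
\]
As $M$ is the only minimizer of $F_P$, it follows that $\hat M = M$. Hence
\[
F_Z(M) = F_P(M) \leq F_P(\hat X) \leq F_Z(X)
\]
whenever $\rk(X) \leq r$, i.e. $M \in \prox_{\gamma f_1}(Z)$.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:key}}
\begin{proof}
We first verify \eqref{eq:chain}. On the ball $\{X : \nR{X} \leq \nR{M}\}$ we have $h_r(X) \leq h_r(M) < \infty$, so $M$ is the point of this ball nearest to $Z$. Therefore $M$ maximizes $\ip{\cdot}{Y}$ over the ball, which means that
\[
\ip{M}{Y} = \nR{M}\nD{Y}.
\]
The first inequality in \eqref{eq:chain} is \eqref{eq:vN}. The second holds because $x \geq 0$ and $y \leq \tilde y$ entrywise. For the third, \eqref{eq:vN} provides $\tilde Y$ with $\sigma(\tilde Y) = \tilde y$ and $\ip{M}{\tilde Y} = \ip{x}{\tilde y}$, and $\nD{\tilde Y} = \nD{Y}$ because $\tilde y^{[r]} = y^{[r]}$.

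Thus equality holds throughout \eqref{eq:chain}. The second step gives
\[
\sum_{j=r+1}^q x_j (y_r - y_j) = 0,
\]
and \eqref{eq:comp} follows since all terms are non-negative. The first step gives $\nF{x+y} = \nF{M+Y} = \nF{Z}$, while $\ip{\sigma(Z)}{x+y} \geq \ip{Z}{M} + \ip{Z}{Y} = \nF{Z}^2$ by \eqref{eq:vN}. Hence
\[
\nF{\sigma(Z) - (x+y)}^2 = 2\nF{Z}^2 - 2\ip{\sigma(Z)}{x+y} \leq 0,
\]
which is \eqref{eq:add}.
\end{proof}

\subsection{Proofs to the Background Results}
\label{proof:background}
\begin{proof}[Proof of \eqref{eq:vN}]
This is the standard summation by parts (cf.~\cite{Grigorieff}). Given an SVD of $X$, write $X = \sum_{a=1}^q \alpha_a X_a$ with $\alpha_a := \sigma_a(X) - \sigma_{a+1}(X) \geq 0$ and $X_a := \sum_{i \leq a} u_i v_i^T$. In the same way, write $Y = \sum_{b=1}^q \beta_b Y_b$. Since $\sigma_1(Y_b) = 1$, we have $\ip{X_a}{Y_b} = \sum_{i \leq a} u_i^T Y_b v_i \leq a$, and by symmetry $\ip{X_a}{Y_b} \leq b$. Therefore
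\[
\ip{X}{Y} \leq \sum_{a,b} \alpha_a \beta_b \min\{a,b\} = \sum_{i=1}^q \sum_{a,b \geq i} \alpha_a \beta_b = \ip{\sigma(X)}{\sigma(Y)}.
\]
The bound is attained by giving $X$ the singular vectors of $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The vector $x^{[r]}$ is the midpoint of $x$ and a sign-changed copy of $x$, so $g(x^{[r]}) \leq g(x)$. Using this and \eqref{eq:vN}, we get
\[
\nD{Y} = \max_{\substack{x \in \Rord \\ g(x) \leq 1}} \ip{x}{\sigma(Y)^{[r]}}
= \max_{\substack{x = x^{[r]} \in \Rord \\ g(x) \leq 1}} \ip{x}{\sigma(Y)}
= \max_{\substack{\rk(X) \leq r \\ \nG{X} \leq 1}} \ip{X}{Y}.
\]
The right-hand side is a norm that is at most $\|Y\|_{g^D}$, whence $\nR{\cdot} \geq \nG{\cdot}$. For $\rk(X) \leq r$, the formula also shows that $\ip{X}{Y} \leq \nG{X}\nD{Y}$ for all $Y$, i.e. $\nR{X} \leq \nG{X}$.
\end{proof}

\subsection{Proof to Proposition~\ref{prop:local}}
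\begin{proof}
Let $Z \in \mathcal{B}$, $M := \prox_{\gamma h_r}(Z)$, $Y := Z - M$ and $Y^\star := Z^\star - M^\star$. By \eqref{eq:vN} and nonexpansiveness,
\[
\nF{\sigma(Y) - \sigma(Y^\star)} \leq \nF{Y - Y^\star} \leq \nF{Z - Z^\star} < \varepsilon/\sqrt{2}.
\]
Further, $\sigma_r(Y^\star) - \sigma_{r+1}(Y^\star) \geq \varepsilon$ by \eqref{eq:add}. The Cauchy-Schwarz inequality then yields
\[
\sigma_r(Y) - \sigma_{r+1}(Y) \geq \varepsilon - \sqrt{2}\,\nF{\sigma(Y) - \sigma(Y^\star)} > 0.
\]
So $\rk(M) \leq r$ by \eqref{eq:comp}, and $\prox_{\gamma f_1}(Z) = \{M\}$ by Theorem~\ref{thm:prox}.

Now let $Z^\star$ be a fixed point and $Z_0 \in \mathcal{B}$. The convex iterates $Z_t$ and their limit $\bar Z$ are no farther from $Z^\star$ than $Z_0$ is, so they lie in $\mathcal{B}$. By induction, the non-convex iterates are the same, and $X_t \to \bar M := \prox_{\gamma h_r}(\bar Z)$. This matrix minimizes $h_r + f_2$ and has rank at most $r$. By Lemma~\ref{lem:norm}, $h_r \leq f_1$ with equality at $\bar M$, so $\bar M$ solves \eqref{eq:problem}.
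\end{proof}

\end{document}
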